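# Immersion and Invariance for Linearly Controllable Systems: Exact Assignment of the Dynamics off the Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last step of an immersion and invariance design must make a given invariant manifold attractive. We determine which dynamics smooth static feedback can produce around that manifold, up to a $C^\infty$ change of coordinates. We work near an arbitrary compact invariant set of the target, along which the linearised plant is assumed controllable. A nonlinear model is then assignable if and only if its linearisation is, with no hyperbolicity, nonresonance or involutivity condition. Under a rank condition that includes two independent inputs transverse to the manifold, the only constraints come from the equilibria. If there are none, every model extending the target is assignable. For stable models the design extends to the whole region of attraction of any given transversally exponential stabiliser. When the product of a complete target and a stable linear system is assignable, the closed loop becomes exactly that product on this region, and is therefore horizontally contractive. Systems in feedback form illustrate the results.

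## I. Introduction

In immersion and invariance (I&I) the designer embeds a target system in the plant as an invariant manifold, and then makes the manifold attractive [1]. The target may have a stable equilibrium or a more complicated attractor [4]. Wang, Forni, Ortega and Su [2] proposed to obtain attractivity from horizontal contraction [3]. Their procedure ends with a partial differential inequality for the controller, whose solvability they leave open. A second difficulty is that attractivity alone does not make each trajectory of the plant follow a trajectory of the target; see the discussion in [8].

Both difficulties disappear if the closed loop reads, in suitable coordinates,
$$\dot\xi=\alpha(\xi),\qquad \dot z=Hz,\tag{1}$$
where $\alpha$ is the target and $H$ is a constant Hurwitz matrix. This paper asks when static feedback can achieve (1), or any other extension of the target off the manifold. Assuming that the linearised plant is controllable along a compact invariant set $\Lambda$ of the target, we prove the following.

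- Near $\Lambda$ there is no obstruction beyond first order, even for neutral or unstable models (Proposition 1).
- Under a rank condition with two transverse inputs, the first-order problem reduces to a condition involving no differential equation (Proposition 2).
- With any number of inputs, (1) can be achieved near $\Lambda$ with a suitable stable $H$ depending on $\xi$ (Proposition 3).
- A stable assignable model can be installed without reducing the region of attraction of a given transversally exponential stabiliser (Proposition 4).

Most earlier results of this kind concern a fixed vector field. Smooth linearisation at equilibria and periodic orbits holds under nonresonance conditions [5], [6]. Normally attracting manifolds can be linearised topologically, and smoothly under further hypotheses [7]. The closest control result is that of Kvalheim [8], for fully actuated second-order systems on compact manifolds. For each finite $r$, a sufficiently high gain makes the closed loop $C^r$-conjugate to a flow covering the target. We allow underactuated plants and obtain $C^\infty$ conjugacies, and Propositions 1 and 2 need no separation of time scales.

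Kazantzis and Kravaris [9] linearise a closed loop at an equilibrium under spectral conditions. Transverse feedback linearisation [10], [11] linearises the transverse dynamics for all inputs, which we do not, but requires involutivity conditions. For linear periodic systems, assignment of Floquet multipliers is due to Brunovský [12].

The proofs use Kalman's Gramian control [14], Newton's method with tame estimates [16], and convex integration [15] with the corrugation used in [17]. Treating an underdetermined equation through a right inverse of its linearisation is an idea of Nash and Gromov [15]. Here the right inverse has finite memory and loses no derivatives, so small divisors never appear.

Section II formulates the problem and Section III states the results. Section IV treats systems in feedback form, and Section V concludes. Appendix A gives a counterexample with one transverse input. The main proofs are in Appendices B–E.

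**Notation.** Smooth means $C^\infty$, and all data are smooth. The flow of the target is written $\xi\mapsto\xi_t$, and $L$ is the derivative along it. The *fundamental matrix* of a square matrix function $A$ solves $\partial_t\Phi_t(\xi)=A(\xi_t)\Phi_t(\xi)$, $\Phi_0=I$. The superscript $+$ denotes the pseudoinverse. A vector field is *complete* if its solutions exist for all $t\in\mathbb R$.

## II. The I&I Setting and the Assignment Problem

Consider the plant
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m.$$
As in [2], the first steps of the design are taken as completed. We are given

- a manifold $\mathcal M=\{\phi_0=0\}$, where $\phi_0:\mathbb R^n\to\mathbb R^k$ and $R:=\nabla\phi_0$ has rank $k\ge1$ on $\mathcal M$;
- a control $c$ such that $f+gc$ is tangent to $\mathcal M$, its restriction being the *target* $\alpha$;
- a nonempty compact set $\Lambda\subset\mathcal M$ consisting of complete trajectories of $\alpha$.

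In [2], $\Lambda$ is one globally asymptotically stable (GAS) equilibrium. Here it may also be a cycle, a torus or a chaotic set.

Replacing $f$ by $f+gc$, we take $c=0$. A smooth feedback $\beta:\mathbb R^n\to\mathbb R^m$ is *admissible* if it vanishes on $\mathcal M$. On $\mathcal M$ define
$$A:=\nabla f,\qquad B:=Rg,\qquad \mathcal Dv:=Lv-Av.$$
Since $\nabla\phi_0\,f$ vanishes on $\mathcal M$, there is a $k\times k$ matrix function $A_\perp$ with
$$LR+RA=A_\perp R.\tag{2}$$
An admissible $\beta$ has $\nabla\beta=KR$ on $\mathcal M$ for some $K$. Its *transverse linearisation* is $A_\perp+BK$. A matrix function is *stable, with rate* $\lambda>0$, if its fundamental matrix is $O(e^{-\lambda t})$ for $t\geq 0$, uniformly on $\Lambda$.

The procedure of [2] seeks $\beta$, an extension of $R$ off $\mathcal M$, and $P>0$, $\rho>0$ such that trajectories are bounded and
$$V=\delta x^\top R^\top PR\,\delta x\quad\text{satisfies}\quad\dot V\le-\rho V\tag{3}$$
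along the closed loop and its variational equation. Restricted to $\Lambda$, (3) forces the transverse linearisation to be stable.

We prescribe the whole closed loop instead. A *model* is a vector field $G$ on $\mathcal M\times\mathbb R^k$ with $G(\xi,0)=(\alpha(\xi),0)$. It reads
$$\dot\xi=\alpha(\xi)+C(\xi)z+O(|z|^2),\qquad \dot z=H(\xi)z+O(|z|^2),$$
where the columns of the $n\times k$ matrix $C$ are tangent to $\mathcal M$. We identify $\mathcal M$ with $\mathcal M\times\{0\}$. The model (1), with any constant $H$, is called a *product*.

The model is *assignable* if there are an admissible $\beta$ and a diffeomorphism $\Pi$ between neighbourhoods of $\Lambda$ in $\mathcal M\times\mathbb R^k$ and in $\mathbb R^n$ such that
$$f(\Pi)+g(\Pi)\beta(\Pi)=\nabla\Pi\,G,\qquad \Pi(\xi,0)=\xi.\tag{4}$$
This is the immersion equation of I&I for a target of full order $n$.

## III. Exact Assignment of the Off-the-Manifold Dynamics

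We use two assumptions.

**(C1)** *(Controllability)* For each $\xi\in\Lambda$, the system $\dot{\delta x}=A(\xi_t)\delta x+g(\xi_t)\delta u$ is controllable on some interval $[0,\tau]$.

**(C2)** *(Two transverse inputs)* Every nonconstant trajectory in $\Lambda$ meets the open set
$$\mathcal O:=\{\xi\in\mathcal M:\ \alpha\ne0,\ \operatorname{rank}B\ge2,\ \operatorname{rank}[g,\mathcal Dg,\mathcal D^2g,\dots]=n\}.$$

The last rank condition is the controllability test of Silverman and Meadows [13]. Neither $B$ nor $g$ needs constant rank, and the controllability indices may vary.

**Proposition 1.** *Assume (C1). A model is assignable if and only if there are smooth matrices $T$ and $U$, of sizes $n\times k$ and $m\times k$, such that near $\Lambda$ in $\mathcal M$*
$$\mathcal DT+TH+C=gU,\qquad \det(RT)\ne0.\tag{5}$$

**Proposition 2.** *Assume (C1) and (C2), and let $Z$ be the set of equilibria in $\Lambda$. A model is assignable if and only if there is a continuous $T:\Lambda\to\mathbb R^{n\times k}$ such that*
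$$\det(RT)\neq0\ \text{ on }\Lambda,\qquad \operatorname{Im}(AT-TH-C)\subset\operatorname{Im}g\ \text{ on }Z.\tag{6}$$
*In particular:*

*(a) If $Z$ is empty, every model is assignable.*

*(b) Let $H$ be constant and share no eigenvalue with the linearised target at any point of $Z$. The product is assignable if $\operatorname{rank}B=k$ on $\Lambda$. It is also assignable if $Z$ is finite and $H$ has $k$ distinct eigenvalues, at least one of them real.*

Without (C2) it can happen that no product is assignable; see Appendix A. The following still holds.

**Proposition 3.** *Assume (C1). Choose $\lambda_0\ge0$ such that the inverse of the derivative of $\xi\mapsto\xi_t$ is $O(e^{\lambda_0t})$ on $\Lambda$, and let $\lambda>\lambda_0$. There is a smooth $K$ such that $H:=A_\perp+BK$ is stable with rate $\lambda$. For every such $K$, the model $\dot\xi=\alpha(\xi)$, $\dot z=H(\xi)z$ is assignable.*

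We now pass from a neighbourhood of $\Lambda$ to a region of attraction.

**Proposition 4.** *Let $\Lambda$ be asymptotically stable for the target, and let $\beta_0$ be admissible with stable transverse linearisation. Then $\Lambda$ is asymptotically stable for $f+g\beta_0$. Let $\mathcal B$ be its region of attraction. For every assignable model $G$ with stable $H$ there is an admissible $\beta$ with the following properties.*

*(i) For $f+g\beta$, the set $\Lambda$ is asymptotically stable with the same region of attraction $\mathcal B$. The difference $\beta-\beta_0$ can be made uniformly as small as desired, with support in any given neighbourhood of $\Lambda$.*

*(ii) If $G$ is complete, a diffeomorphism from $\mathcal B$ onto an open subset of $\mathcal M\times\mathbb R^k$ fixes $\mathcal M\cap\mathcal B$ pointwise and carries $f+g\beta$ to $G$. If $f+g\beta_0$ is also complete, its image is the whole region of attraction of $\Lambda$ for $G$.*

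*(iii) If $G$ is a product, complete or not, there is a submersion $\phi:\mathcal B\to\mathbb R^k$ with zero set $\mathcal M\cap\mathcal B$ such that*
$$\nabla\phi\,(f+g\beta)=H\phi.\tag{7}$$
*Hence (3) holds on $\mathcal B$ with $\nabla\phi$ in place of $R$ and with constant $P$ and $\rho$.*

**Remark 1.** When $\Lambda$ is one equilibrium, (C2) is void and (C1) is Kalman's rank condition. Under that condition, and with the freedom to redefine $\phi_0$, a globally stabilising solution of (3) therefore exists exactly when some admissible global stabiliser has a stable transverse linearisation.

**Remark 2.** Assumption (C1) cannot be weakened to stabilisability. Take $\dot x_1=-2x_1+x_2^2$, $\dot x_2=u$, with $\phi_0=x_2$ and $\Lambda=\{0\}$. For the product with $H=-1$, the pair $T=(0,1)^\top$, $U=-1$ solves (5). However, the coefficient of $z^2$ in the first row of (4) at $\xi=0$ gives $\partial_z\Pi_2(0,0)=0$, so $\Pi$ cannot be a diffeomorphism.

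## IV. Application to Plants in Feedback Form

Consider
$$\dot x_1=f_1(x_1,x_2),\qquad \dot x_2=u,\qquad x_1\in\mathbb R^p,\ x_2\in\mathbb R^k,$$
with $\phi_0=x_2-\pi_2(x_1)$ and target $\alpha(\xi)=f_1(\xi,\pi_2(\xi))$. For this class, neither a preliminary stabiliser nor boundedness has to be assumed.

**Proposition 5.** *Suppose that $\Lambda$ is GAS for the target, and that the pair $(\nabla_{x_1}f_1,\nabla_{x_2}f_1)$ is controllable along $\Lambda$ in the sense of (C1). Suppose that either*

*(a) $H=-\lambda I$ with $\lambda>\lambda_0$; or*

*(b) (C2) holds, and $H$ is Hurwitz and shares no eigenvalue with the linearised target at an equilibrium.*

*Then an admissible feedback makes $\Lambda$ GAS and satisfies Proposition 4(iii) with $\mathcal B=\mathbb R^{p+k}$. If $\alpha$ is complete, the closed loop reads (1) in globally defined coordinates.*

*Proof.* Adding integrators preserves controllability, so (C1) holds. Since $B=I$, the product is assignable by Proposition 3 in case (a) and by Proposition 2(b) in case (b).

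It remains to find $\beta_0$. Let $\ell$ be a smooth proper strict Lyapunov function of $\Lambda$ for the target [19]. Put $y=\phi_0(x)$, and choose $\beta_0$ so that $\dot y=-\kappa(x)y$ with $\kappa\ge1$. Consider the derivative of $\ell(x_1)+|y|^2$ on the set where this function is at least one. It is negative for every $\kappa$ when $y=0$, and for all large $\kappa$ when $y\neq0$. A partition of unity gives a smooth $\kappa$ making it negative on the whole set.

Thus trajectories are bounded and $y\to0$. Their limit sets are compact invariant subsets of $\mathcal M$, and so lie in $\Lambda$. Proposition 4 applies with $\mathcal B=\mathbb R^{p+k}$. ∎

**Example 1.** Let $\alpha$ be the Lorenz field with parameters $(10,28,8/3)$, and let $\Lambda$ be its global attractor. Take
$$\dot x_1=\alpha(x_1)+(0,x_{21},x_{22})^\top,\qquad\dot x_2=u\in\mathbb R^2,\qquad\pi_2=0.$$
The matrix $[g,\mathcal Dg,\mathcal D^2g]$ has rank five everywhere, so (C1) and (C2) hold. The usual quadratic Lyapunov function shows that $\beta_0=-x_2$ gives bounded trajectories, so it makes $\Lambda$ GAS. This closed loop and $\alpha$ are complete, because the quadratic terms preserve $|x_1|^2$.

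By Propositions 2(b) and 4, for all but finitely many $\lambda>0$ a smooth feedback and a diffeomorphism of $\mathbb R^5$ turn the plant into $\dot\xi=\alpha(\xi)$, $\dot z=-\lambda z$. Every solution then converges exponentially to a Lorenz solution that depends smoothly on the initial state. This includes arbitrarily small $\lambda$, for which $\mathcal M$ is not normally hyperbolic.

## V. Conclusions

When the linearised plant is controllable along $\Lambda$, the nonlinear terms off an I&I manifold are free design parameters near $\Lambda$. Under (C2) the linear terms are free too, subject to (6). In the stable case, an assignable product solves the horizontal contraction inequality on the full region of attraction of a given transversally exponential stabiliser.

The manifold itself is assumed known. The controller is the limit of an iteration, and we claim neither a closed form nor analyticity. An explicit criterion for (5) with one transverse input remains open.

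## Appendix

### A. A counterexample with one transverse input

Let $\Lambda=\mathcal M=S^3\subset\mathbb C^2$, embedded in $\mathbb R^5$ with tubular coordinates $(\xi,y)$, $y\in\mathbb C=\mathbb R^2$. With a frame $E_1,E_2,E_3$ of $S^3$ and real inputs, define near $\mathcal M$
$$\dot\xi=i\xi+\sum_{j=1}^3u_jE_j,\qquad\dot y=ia(\xi)y+b(\xi)u_4,$$
where $a=2(|\xi_1|^2-|\xi_2|^2)$ and $b=\xi_1+2\bar\xi_2$. The target has no equilibria.

Assumption (C1) can fail only if
$$e^{-iat}b(\xi_t)=\xi_1e^{i(1-a)t}+2\bar\xi_2e^{-i(1+a)t}$$
stays in a real line through the origin. Opposite frequencies must then have coefficients of equal modulus. If $\xi_1\xi_2\ne0$, this requires both $a=0$ and $|\xi_1|=2|\xi_2|$, which is impossible. If $\xi_1\xi_2=0$, there is a single, nonzero frequency. So (C1) holds.

Suppose that a product is assignable. By (2) and (5), $Y=RT$ is invertible and satisfies $LY+YH=(ia+bK)Y$ for some real row $K$. After a reflection of $z$, we have $\det Y>0$. For $q=Y^{-1}b$ it follows that
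$$\det[q,\,Lq-Hq]=\det[b,\,Lb-iab]/\det Y.$$
Let $\theta=\arg q$ and $\omega(\theta)=\det[e^{i\theta},He^{i\theta}]$. The identity gives $\dot\theta<\omega(\theta)$ on the orbit $\xi_2=0$, and $\dot\theta>\omega(\theta)$ on the orbit $\xi_1=0$.

Since $S^3$ is simply connected, $q$ has the same winding numbers as $b$ on these orbits, namely $+1$ and $-1$. On the first, $\theta$ crosses every angle with $\dot\theta\ge0$, so $\omega>0$ everywhere. The second gives $\omega<0$ everywhere. Hence no product is assignable.

### B. Proof of Proposition 1

For necessity, differentiate (4) in $z$ at $z=0$. This gives (5) with $T=\partial_z\Pi$ and $U=\nabla\beta\,T$. Sufficiency is proved in four parts.

#### I. A right inverse with finite memory

**Lemma 1.** *Consider any smooth flow with a compact invariant set $\Lambda$, and smooth matrices $A,g,H$ such that $(A,g)$ satisfies (C1). There is a linear map $\mathcal R:e\mapsto(X,U)$, acting on smooth functions defined near $\Lambda$, such that*
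$$LX-AX+XH-gU=e,\qquad \sup_\Lambda|\mathcal Re|\le \mathrm{const}\cdot\sup_\Lambda|e|.$$

*Proof.* Let $\Phi_t$ and $\Psi_t$ be the fundamental matrices of $A$ and $H$. By compactness there is one $\tau$ for which the Gramian
$$W(\xi)=\int_0^\tau\Phi_t^{-1}g(\xi_t)g(\xi_t)^\top\Phi_t^{-\top}dt$$
is positive definite near $\Lambda$. Put
$$\mu_t=-g(\xi_t)^\top\Phi_t^{-\top}W^{-1},\qquad N_t=\Phi_t\Big(I+\int_0^t\Phi_s^{-1}g(\xi_s)\mu_s\,ds\Big).$$
Then $\partial_tN_t=A(\xi_t)N_t+g(\xi_t)\mu_t$, with $N_0=I$ and $N_\tau=0$. Define
$$X(\xi)=\int_0^\tau[N_t\,e\,\Psi_t^{-1}](\xi_{-t})\,dt,\qquad U(\xi)=\int_0^\tau[\mu_t\,e\,\Psi_t^{-1}](\xi_{-t})\,dt.\tag{8}$$
We have $X(\xi_t)=\int_{t-\tau}^t[N_{t-s}\,e\,\Psi_{t-s}^{-1}](\xi_s)\,ds$. Differentiation at $t=0$ gives the equation. The bound is immediate from (8). ∎

#### II. Reduction to a compact domain

Given a solution of (5), put $\Pi_0=\xi+Tz$ and $u_0=Uz$. Then
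$$\nabla\Pi_0\,G-f(\Pi_0)-g(\Pi_0)u_0=O(|z|^2).\tag{9}$$
Choose a compact neighbourhood $\mathcal K$ of $\Lambda$, with smooth boundary, on which these maps are defined. Multiply $G$ by a cutoff that equals one near $\Lambda$ and is supported in the interior of $\mathcal K$. The new flow preserves $\mathcal K$ and $\{z=0\}$. Let $L_G$ be the derivative along it.

We add a fictitious input $v\in\mathbb R^n$ acting away from $\Lambda$. For $w=(\Pi,u,v):\mathcal K\to\mathbb R^{2n+m}$, set
$$\mathcal P(w)=L_G\Pi-h(\cdot,w),\qquad h(q,x,u,v)=f(x)+g(x)u+\vartheta(q)v.$$
The derivative of $\mathcal P$ at $w$ is $(X,U)\mapsto L_GX-A_wX-g_wU$, where $A_w=\partial_xh(\cdot,w)$ and $g_w=[g(\Pi),\vartheta I]$.

Let $w_0=(\Pi_0,u_0,0)$. By (C1), for some $\tau$ the Gramian of $(A_{w_0},g(\Pi_0))$ is positive definite on an open neighbourhood $\mathcal N$ of $\Lambda$. Choose $\vartheta$ zero near $\Lambda$ and positive on $\mathcal K\setminus\mathcal N$. The Gramian of $(A_{w_0},g_{w_0})$ is then positive definite on all of $\mathcal K$.

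Write $\|\cdot\|_r$ for the $C^r(\mathcal K)$ norm. For some $\delta>0$, the Gramian of $(A_w,g_w)$ is uniformly positive definite on the ball $\|w-w_0\|_0\le\delta$. There, (8) with $\Psi_t=1$ defines a right inverse $\mathcal R_w$ of the derivative of $\mathcal P$.

Let $e_0=\chi\mathcal P(w_0)$, where the cutoff $0\le\chi\le1$ equals one near $\Lambda$. By (9), if its support is small, then $e_0$ and its first derivatives vanish on $\{z=0\}$, and $\|e_0\|_0$ is as small as we wish. We shall solve
$$\mathcal P(w)=(1-\chi)\mathcal P(w_0).\tag{10}$$

#### III. Convergence of Newton's method

Below, $c_r$ denotes constants independent of $w$ in the ball. We use the standard tame estimates [16]
$$\|ab\|_r\le c_r(\|a\|_r\|b\|_0+\|a\|_0\|b\|_r),\qquad \|F(\cdot,a)\|_r\le c_r(1+\|a\|_r).$$
The second holds for a fixed smooth $F$ when $a$ takes values in a fixed compact subset of its domain.

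The flow does not depend on $w$, so composition with it is bounded on each $C^r$ for $|t|\le\tau$. The integral equation of the fundamental matrix of $A_w$ gives
$$\|\Phi_t\|_r\le c_r+c_r\int_0^t(\|\Phi_s\|_r+1+\|w\|_r)\,ds.$$
By Gronwall's inequality, $\|\Phi_t\|_r\le c_r(1+\|w\|_r)$. The same bound follows for $\Phi_t^{-1}$, $W^{-1}$, $\mu_t$ and $N_t$. Therefore
$$\|\mathcal R_we\|_r\le c_r(\|e\|_r+\|w\|_r\|e\|_0).\tag{11}$$

Define
$$d_j=-\mathcal R_{w_j}e_j,\qquad w_{j+1}=w_j+d_j,\qquad e_{j+1}=\mathcal P(w_{j+1})-(1-\chi)\mathcal P(w_0).$$
Since $L_G$ is linear, the new error contains no derivatives of $d_j$:
$$e_{j+1}=-\int_0^1(1-s)\,\partial_w^2h(\cdot,w_j+sd_j)[d_j,d_j]\,ds.\tag{12}$$
With $\varepsilon_j=\|e_j\|_0$, we get $\|d_j\|_0\le c_0\varepsilon_j$ and $\varepsilon_{j+1}\le c_0\varepsilon_j^2$. If $\varepsilon_0$ is small, induction shows that $\varepsilon_j\le2^{-j}\varepsilon_0$ and that all iterates stay in the ball. This fixes $\chi$, independently of $r$.

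Now fix $r$ and put $a_j=\|e_j\|_r$, $b_j=1+\|w_j\|_r$. By (11) and (12), for some $c_r\ge1$,
$$b_{j+1}-b_j\le\|d_j\|_r\le c_r(a_j+\varepsilon_jb_j),\qquad a_{j+1}\le c_r\varepsilon_j(a_j+\varepsilon_jb_j).$$
Hence $m_j=b_j+c_ra_j$ satisfies $m_{j+1}\le(1+c_r'\varepsilon_j)m_j$ and is bounded. It follows that $a_{j+1}=O(\varepsilon_j)$ and $\sum_j\|d_j\|_r<\infty$. As $r$ is arbitrary, the iterates converge to a smooth solution $w=(\Pi,u,v)$ of (10).

#### IV. The feedback

Vanishing on $\{z=0\}$ together with first derivatives is preserved by (12). It is also preserved by (8), because that set is invariant. So $w$ and $w_0$ agree to first order on $\{z=0\}$.

Since $RT$ is invertible, $\Pi$ is a local diffeomorphism at each point of $\Lambda$. It is injective on this compact set, and hence is a diffeomorphism near it. Near $\Lambda$ we have $\chi=1$ and $\vartheta=0$, so (10) is (4) with $\beta=u\circ\Pi^{-1}$. A cutoff extends $\beta$ to an admissible feedback. ∎

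### C. Proof of Proposition 2

On $Z$ we have $LT=0$, so (5) implies (6). For the converse it suffices, by Proposition 1, to solve (5).

All functions and identities below are understood near $\Lambda$ in $\mathcal M$. Supports may therefore be shrunk by cutoffs equal to one near $\Lambda$. Call
$$E=\mathcal DT+TH+C-gU$$
the *residual* of $(T,U)$, and call $T$ *transverse* if $RT$ is invertible on $\Lambda$. We remove the residual (I) near $Z$, (II) outside $\mathcal O$ and (III) inside $\mathcal O$, keeping $T$ transverse. Part IV proves (a) and (b).

#### I. Near the equilibria

Approximate the matrix in (6) by a smooth $T$, within $\varepsilon$ on $\Lambda$. At each point of $Z$, some constant $U$ makes the residual $O(\varepsilon)$. A partition of unity gives a smooth $U$ with $E=O(\varepsilon)$ on $Z$.

Choose a cutoff $\chi$, equal to one near $Z$, such that $\chi E=O(\varepsilon)$ on $\Lambda$. Subtract $\mathcal R(\chi E)$ from $(T,U)$. The new residual vanishes near $Z$. By Lemma 1, $T$ is transverse for small $\varepsilon$.

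#### II. Moving the residual into $\mathcal O$

Put $\bar K=U(RT)^{-1}R$, $\bar E=E(RT)^{-1}R$ and
$$A_s=A+g\bar K+(1-s)\bar E,\qquad 0\le s\le1.$$
Then $LT+TH+C=A_0T$. Both $\bar K$ and $\bar E$ annihilate vectors tangent to $\mathcal M$. So the fundamental matrix $\Phi^s_t$ of $A_s$ preserves the tangent bundle of $\mathcal M$.

By (C2) and compactness, a partition of unity splits $\bar E$ into finitely many pieces $\bar E_i$, each with compact support carried into $\mathcal O$ by the flow at some time $t_i\in\mathbb R$. Define
$$\Gamma_s(\xi)=-\sum_i\int_0^{t_i}[\Phi_t^s\bar E_i(\Phi_t^s)^{-1}](\xi_{-t})\,dt.$$
Differentiate as in Lemma 1. The boundary terms at $t_i$ are supported in a compact set $\mathcal S\subset\mathcal O$ independent of $s$. Writing $[\cdot,\cdot]$ for the commutator, we obtain
$$L\Gamma_s+[\Gamma_s,A_s]=-\bar E=\partial_sA_s\quad\text{outside }\mathcal S.$$

Solve $\partial_sS_s=\Gamma_sS_s$ with $S_0=I$. Each $S_s$ is invertible. It fixes tangent vectors, since $\Gamma_s$ annihilates them. The matrix $\hat A_s=(LS_s+S_sA_0)S_s^{-1}$ satisfies
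$$\partial_s\hat A_s=L\Gamma_s+[\Gamma_s,\hat A_s],\qquad\hat A_0=A_0.$$
Uniqueness for this ordinary differential equation in $s$ gives $\hat A_1=A+g\bar K$ outside $\mathcal S$.

The matrix $T'=S_1T$ is transverse. Since $S_1C=C$, it satisfies $LT'+T'H+C=\hat A_1T'$. Thus the residual of $(T',\bar KT')$ is supported in $\mathcal S$. We rename this pair $(T,U)$.

#### III. Removing the residual in $\mathcal O$

Let $\mathcal V_j$ be the span, with constant coefficients, of the columns of $g,\dots,\mathcal D^jg$. A *term of order $j$* is a product $v\varrho$, where $v\in\mathcal V_j$ and $\varrho$ is a smooth row with compact support in $\mathcal O$. By the rank condition and a partition of unity, $E$ is a finite sum of terms of some order $N$.

Terms of order zero can be absorbed into $U$. It therefore suffices to replace the terms of order $N\ge1$, one at a time, by terms of order $N-1$.

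Up to a term of order zero, a term of order $N$ is $(\mathcal Dv)\varrho$ with $v\in\mathcal V_{N-1}$. Near any point of $\mathcal O$, choose columns $b,b'$ of $g$ with $Rb,Rb'$ independent, and write $v=(v+\gamma b')-\gamma b'$. For a large constant $\gamma$, the image under $R$ of each summand is independent of $Rb$. After a partition of unity, it is enough to remove an expression $(\mathcal DV)\varrho$ in which

- $V$ has two columns, both in $\mathcal V_{N-1}$;
- $\varrho$ is a $2\times k$ matrix with compact support in a flow box in $\mathcal O$;
- on this box, $RT$ is invertible and $\operatorname{rank}RV=2$.

Let $t(\xi)$ be the time coordinate of the box, so that $Lt=1$. Put $D=(RT)^{-1}RV$, so that $D^+D=I_2$.

Let $J_0$ be the Bessel function and $\kappa_0$ its first positive zero. For $0\le\kappa<\kappa_0$ define
$$Q_\kappa(s)=\frac1{J_0(\kappa)}\begin{bmatrix}\cos(\kappa\sin s)&-\sin(\kappa\sin s)\\ \sin(\kappa\sin s)&\cos(\kappa\sin s)\end{bmatrix}.$$
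This $2\pi$-periodic loop has mean $I$, and $Q_0=I$. Both its singular values equal $1/J_0(\kappa)$, which tends to infinity as $\kappa\to\kappa_0$. Choose a smooth $\kappa(\xi)\in[0,\kappa_0)$, compactly supported in the box, with $1/J_0(\kappa)>\|\varrho D\|$ on the support of $\varrho$. Set
$$\sigma(\xi,s)=-\varrho+(Q_\kappa(s)-I)D^+.$$
Then, for every $s$,
$$\det R(T+V\sigma)=\det(RT)\det(I_2+\sigma D)=\det(RT)\det(Q_\kappa-\varrho D)\neq0.\tag{13}$$

Since $\sigma+\varrho$ has mean zero, $\Theta(\xi,s)=\int_0^s(\sigma+\varrho)\,ds'$ is periodic in $s$. Define
$$T_\nu=T+V\sigma(\xi,\nu t)-\nu^{-1}(\mathcal DV)\Theta(\xi,\nu t).$$
Write $\sigma_\nu=\sigma(\xi,\nu t)$. Replacing $T$ by $T_\nu$ changes the residual by
$$(\mathcal DV)\sigma_\nu+V(L\sigma_\nu+\sigma_\nu H)-(\mathcal DV)(\sigma_\nu+\varrho)+O(\nu^{-1}).$$
The first and third terms together cancel $(\mathcal DV)\varrho$. The second consists of terms of order $N-1$. Lemma 1 removes the last exactly, changing $T_\nu$ by $O(\nu^{-1})$ on $\Lambda$.

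By (13) and compactness, the inverses of $R(T+V\sigma_\nu)$ are bounded on $\Lambda$ independently of $\nu$. The corrected matrix is therefore transverse for large $\nu$. Finitely many such steps give a solution of (5).

#### IV. The particular cases

For (a), take $T=R^+$ in (6).

For (b), we first find a continuous invertible $Y$ on $\Lambda$ and a continuous $K$ on $Z$ with $(A_\perp+BK)Y=YH$ on $Z$. If $\operatorname{rank}B=k$, take $Y=I$ and $K=B^+(H-A_\perp)$.

If $Z$ is finite, use pole placement at each of its points. The pair $(A_\perp,B)$ is controllable there by (C1) and (2). Reversing a real eigendirection of $H$ if necessary, we get $\det Y>0$ at each point. Matrices of positive determinant form a path-connected set, so $Y$ extends to $\Lambda$ by interpolating to $I$ in disjoint balls.

On $Z$, the columns of $R^+YH-AR^+Y-gKY$ are tangent to $\mathcal M$, by (2). By the eigenvalue assumption, this matrix equals $AX-XH$ for a unique $X$ with tangent columns, and $X$ is continuous on $Z$. Extend $X$ continuously to $\Lambda$ with tangent columns. Then $T=R^+Y+X$ satisfies (6). ∎

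### D. Proof of Proposition 3

By (2), the pair $(A_\perp,B)$ inherits (C1). Let $W$ be its Gramian with the weight $(1-t/\tau)e^{-2\lambda t}$ inserted in the integral. Integration by parts gives
$$LW\ge A_\perp W+WA_\perp^\top-BB^\top+2\lambda W.$$
With $K=-\frac12B^\top W^{-1}$ near $\Lambda$, the function $y^\top W^{-1}y$ decays at rate $2\lambda$ along $\dot y=(A_\perp+BK)y$. Extending $K$ by a cutoff proves the first claim.

Now take any $K$ as in the statement. By (2), the residual $E$ of $(R^+,K)$ has tangent columns. With $\Phi_t,\Psi_t$ as in Lemma 1, so does
$$X_s=\int_0^s\Phi_t^{-1}E(\xi_t)\Psi_t\,dt.$$
Thus $R(R^++X_s)=I$. The residual of $(R^++X_s,K)$ is $\Phi_s^{-1}E(\xi_s)\Psi_s$, which is $O(e^{(\lambda_0-\lambda)s})$ on $\Lambda$. For large $s$, Lemma 1 removes it and keeps $T$ transverse. Proposition 1 applies. ∎

### E. Proof of Proposition 4

Let $\beta_1$ be a feedback assigning $G$. By (2) and (5), its transverse linearisation is transformed into $H$ by $RT$, and so is stable. We (I) join $\beta_1$ to $\beta_0$, a uniting problem in the spirit of [18], (II) prove stability and (III) extend the coordinates by the flow, as in [6], [7].

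#### I. Joining the feedbacks

Use tubular coordinates $(\xi,y)$ near $\Lambda$, with $y=\phi_0(x)$. Write $\beta_i=K_i(\xi)y+q_i$, where $q_i=O(|y|^2)$, for $i=0,1$.

Let $W_i^{-1}=\int_0^\tau\Psi_{i,t}^\top\Psi_{i,t}\,dt$, where $\Psi_{i,t}$ is the fundamental matrix of $A_\perp+BK_i$. For large $\tau$ there is $\mu>0$ such that both pairs $(W_i,K_i)$ satisfy, near $\Lambda$,
$$(A_\perp+BK)W+W(A_\perp+BK)^\top-LW\le-2\mu W.\tag{14}$$
This inequality is linear in $(W,KW)$. It therefore holds, for $0\le s\le 1$, for
$$W_s=(1-s)W_0+sW_1,\qquad K_s=[(1-s)K_0W_0+sK_1W_1]W_s^{-1}.$$

By the converse Lyapunov theorem [19], there is a smooth proper $\ell\ge0$ on the region of attraction of the target, vanishing exactly on $\Lambda$, with $L\ell<0$ elsewhere. Scale it so that (14) and the coordinates are valid on $\{\ell\le3\}$.

Choose smooth functions $\chi(\xi)$ and $\theta$ with values in $[0,1]$. Let $\chi=1$ on $\{\ell\le1\}$ and $\chi=0$ on $\{\ell\ge2\}$. Let $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$. Define
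$$\beta=K_sy+(1-s)q_0+sq_1,\qquad s=\chi(\xi)\,\theta\big(\eta\ln(\varepsilon/|y|)\big).$$
Near $y=0$ we have $s=\chi(\xi)$, so $\beta$ is smooth. It equals $\beta_1$ near $\Lambda$, and it extends as $\beta_0$ outside $\mathcal U=\{\ell<2,\ |y|<\varepsilon\}$. It is admissible, and $\beta-\beta_0=O(\varepsilon)$.

#### II. Stability and the region of attraction

On the tube $\{\ell\le3,\ |y|\le\delta\}$ we have, uniformly in $\varepsilon$ and $\eta$,
$$\dot\xi=\alpha+O(|y|),\qquad\dot y=(A_\perp+BK_s)y+O(|y|^2).$$
For small $\delta$, there is $a>0$ with $\dot\ell\le-a$ on the part of the tube where $\ell\geq1$. Where $\ell\le1$ we have $\dot s=O(\eta)$, so (14) gives
$$\frac d{dt}\,y^\top W_s^{-1}y\le\big(-2\mu+O(\delta+\eta)\big)\,y^\top W_s^{-1}y.$$
Fix $\delta$ and $\eta$ so that the bracket is at most $-\mu$.

While it stays in the tube, a solution starting in $\mathcal U$ keeps $\ell\le2$, reaches $\{\ell\le1\}$ within time $1/a$, and remains there. Hence
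$$|y(t)|\le c_1e^{-\mu t/2}|y(0)|,$$
with $c_1$ independent of $\varepsilon$. For $\varepsilon<\delta/c_1$ the solution never leaves the tube. Together with $\dot\ell=L\ell+O(|y|)$, this proves that $\Lambda$ is stable and attracts $\mathcal U$. The same argument with $s\equiv0$ applies to $\beta_0$.

For either feedback, a solution converges to $\Lambda$ exactly when it enters $\mathcal U$. The solutions that never enter $\mathcal U$ are the same for both. Since $\mathcal U$ can be made arbitrarily small, (i) follows.

#### III. Global coordinates

Let $\psi_t$ and $\gamma_t$ be the flows of $f+g\beta$ and $G$. Choose an open forward invariant neighbourhood of $\Lambda$ on which $\beta=\beta_1$ and $\Pi^{-1}$ is a conjugacy. If $G$ is complete, define for $x\in\mathcal B$
$$\Xi(x)=\gamma_{-t}\big(\Pi^{-1}(\psi_t(x))\big),$$
with $t$ so large that $\psi_t(x)$ lies in that neighbourhood. The value does not depend on $t$. The map $\Xi$ is an injective local diffeomorphism, conjugates the flows and fixes $\mathcal M\cap\mathcal B$.

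If $f+g\beta_0$ is complete, so is $f+g\beta$, because the two agree outside a compact set. Then $\psi_{-t}\circ\Pi\circ\gamma_t$ inverts $\Xi$ on the whole region of attraction of the model. This proves (ii).

For a product, let $\zeta$ be the $z$-component of $\Pi^{-1}$ and put $\phi(x)=e^{-tH}\zeta(\psi_t(x))$ for large $t$. This is a well-defined submersion satisfying (7). It vanishes exactly when $\psi_t(x)\in\mathcal M$, that is, when $x\in\mathcal M$.

Differentiating (7) gives $\frac d{dt}(\nabla\phi\,\delta x)=H\nabla\phi\,\delta x$. So (3) holds with $PH+H^\top P=-I$ and $\rho=1/\lambda_{\max}(P)$, which proves (iii). ∎
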